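# Unconditional bases that diagonalise box-car and step blurs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In periodic deconvolution with an ordinary smooth kernel, the Meyer basis does two jobs: it is unconditional in $L^p$ and in Besov spaces, and it diagonalises the blur up to constants. For a box-car it does only the first. We ask whether another basis does both. For every irrational width we construct one, valid for all $1<p<\infty$. It is orthonormal, is computed by fast Fourier transforms, and has constants independent of the width. We then settle the question for all step kernels with non-zero mean and rationally independent gaps between jumps. For $1<p<\infty$, $p\neq2$, such a basis exists exactly when the kernel has a single upward jump, a single downward jump, or just four jumps, all of one magnitude. In the other cases Besicovitch sets forbid it. In the favourable cases, plain thresholding is minimax to within a logarithmic factor under $L^p$ loss, $1<p<\infty$, over balls of $B^s_{\pi,r}$ with $1<\pi<\infty$ and $s>(1/\pi-1/p)_+$. No condition on the quality of rational approximation is needed.

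*Key words:* continued fractions, deconvolution, Fourier multipliers, unconditional basis, vaguelettes.

## 1 Step blurs in white noise

Let $T=\mathbb R/\mathbb Z$, $e(x)=e^{2\pi ix}$, $e_l(x)=e(lx)$ and $f_l=\langle f,e_l\rangle$. A real function $f$ is to be estimated from

$$Y_n(dt)=f\star g(t)\,dt+n^{-1/2}W(dt),\qquad t\in T, \tag{1}$$

with $g$ known and $W$ a white noise. The WaveD method of Johnstone, Kerkyacharian, Picard & Raimondo (2003), [JKPR] below, inverts the blur in the Fourier basis and thresholds in the Meyer basis. It covers box-cars of badly approximable width, although the wavelet coefficients then carry strongly correlated noise. Is this correlation the price of using a basis suited to $L^p$ and Besov spaces?

Say that a Riesz basis $(u_\lambda)$ of $L^2(T)$ *diagonalises* $g$ if, for some $\kappa_\lambda>0$,

$$\Big\|g\star\sum\theta_\lambda u_\lambda\Big\|_2^2\asymp\sum\kappa_\lambda^2|\theta_\lambda|^2. \tag{2}$$

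This is the property behind the wavelet–vaguelette decomposition of Donoho (1995). It says that the information matrix of the coefficients lies between two multiples of a diagonal matrix. The basis is *unconditional* in a function space if its finite coordinate projections are uniformly bounded there. We seek bases with both properties, for the following kernels.

**(A1)** *Box-car:* $g=(2a)^{-1}\mathbb I_{[-a,a]}$, with $a\in(0,1/2)$ any irrational number.

**(A2)** *Step kernel:* $g$ is a real step function with $\int g\ne0$ and non-zero jumps $c_0,\dots,c_d$ at $t_0,\dots,t_d$, $d\geq1$. With $\alpha_j=t_j-t_0$, the numbers $1,\alpha_1,\dots,\alpha_d$ are linearly independent over $\mathbb Q$.

Assumption (A2) contains (A1) and holds for almost all jump positions. It gives, for $l\ne0$,

$$2\pi|l|\,|g_l|=|P(l\alpha)|,\qquad P(x)=c_0+\sum_{j=1}^dc_je(x_j),\qquad P(0)=0. \tag{3}$$

We show that for $1<p<\infty$, $p\ne2$, a diagonalising basis unconditional in $L^p$ exists if and only if

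**(S)** *exactly one $c_j$ is positive, or exactly one is negative, or $d=3$ and all $|c_j|$ are equal.*

**Comments** 1. The answer depends on the heights of the jumps. It does not depend on how well their positions are approximated by rationals.

2. Under (A2), a pulse that rises at once and decays in steps has such a basis. So does a sum of two box-cars of equal height. A sum of two box-cars of different heights, or of three box-cars, has none.

3. Johnstone & Raimondo (2004) obtained $L^2$ minimax rates over ellipsoids and hyperrectangles for badly approximable widths and, up to logarithms, for almost all widths. Kerkyacharian, Picard & Raimondo (2007) extended the WaveD bounds to almost all widths. Proposition 1 below matches upper and lower bounds, up to a logarithm, for every irrational width and for $L^p$ losses, $1<p<\infty$.

Section 2 collects the tools, and section 3 describes the box-car basis and the estimator. The results are stated in section 4 and proved in sections 5 and 6.

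## 2 Motivations and preliminaries

### 2.1 Why Meyer wavelets do not suffice

The unbiased estimator of $\langle f,u\rangle$ has variance $\sigma^2(u)/n$, where $\sigma^2(u)=\sum_l|\langle u,e_l\rangle|^2/|g_l|^2$. For an orthonormal basis satisfying (2), duality shows that $\sigma(u_\lambda)\|g\star u_\lambda\|_2$ is bounded.

Under (A1), a Meyer wavelet $\Psi$ at level $j$ has $\|g\star\Psi\|_2\gtrsim2^{-j}$, by equidistribution. Each continued fraction denominator $q$ of $2a$ has $|g_q|\lesssim q^{-2}$, so $\sigma(\Psi)\gtrsim2^{3j/2}$ at some level with $2^j\asymp q$. The product is unbounded, and (2) fails.

### 2.2 Matched bases

A *matched basis* for $g$ is a real orthonormal basis of trigonometric polynomials, containing the constant $1$, such that:

**(M1)** on the spectrum of each $u_\lambda$, both $|g_l|>0$ and $1+|l|$ vary by at most a fixed factor;

**(M2)** for all $1<p<\infty$, with $1/p+1/p'=1$,
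$$\sum_\lambda|\langle f,u_\lambda\rangle\langle h,u_\lambda\rangle|\le C_p\|f\|_p\|h\|_{p'}.$$

Let $\kappa_\lambda$ be a value of $|g_l|$ on the spectrum of $u_\lambda$. Group the indices by the dyadic size of $\kappa_\lambda$. Each frequency occurs in boundedly many groups, and (2) follows.

By (M2), the operators multiplying coefficients by numbers of modulus at most one are uniformly bounded on $L^p$. By (M1), they move a dyadic frequency block by boundedly many octaves. Hence a matched basis is unconditional in $L^p$ and in $B^s_{p,r}$ for $1<p<\infty$. Throughout, $s>0$ and $1\le r\le\infty$.

It suffices to construct a complex orthonormal basis of the positive frequencies satisfying (M1) and (M2). The functions $1,\sqrt2\,\mathrm{Re}\,u_\lambda,\sqrt2\,\mathrm{Im}\,u_\lambda$ then form a matched basis.

### 2.3 Frequencies as lattice points

We use the cut-and-project picture of Meyer (1972). Let $\alpha\in\mathbb R^d$ have irrational coordinates. Write $\eta(x)\in[-\frac12,\frac12)^d$ for the representative of $x\in T^d$, and put $k(l)=l\alpha-\eta(l\alpha)$. We identify the integer $l$ with $(l,k(l))\in\Lambda=\mathbb Z^{1+d}$.

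Closeness to resonance is measured by functions $N_i(x)=\nu_i(x-z_i)$ on $T^d$, $1\le i\le m$, where $4z_i=0$. Two settings are needed:

- **I.** Each $\nu_i$ is one of the functions $|\eta_j|$, and every $j$ occurs.
- **II.** $m=1$, $z_1=0$ and $\nu_1=\min\{\frac14,\max(|\eta|_\infty,|c\cdot\eta|^{1/2})\}$, for a given $c\in\mathbb R^d$.

Each $\nu_i$ is continuous, even and subadditive. Abbreviate $N_i(l\alpha),\nu_i(l\alpha)$ to $N_i(l),\nu_i(l)$, and set $N_0(l)=\nu_0(l)=|l|$. The *profile* of $l\ge1$ is $(\log_2N_i(l))_{0\le i\le m}$. The positive integers whose profiles have given integer parts form a *class*.

The *forms* on $\Lambda$ are $l$, the $l\alpha_j-k_j$ and, in setting II, $c\cdot(l\alpha-k)$. A *box* is defined by confining each form to an interval.

Let $S_E$ be the projection on frequencies in $E\subset\mathbb Z$, and write $\|(f_a)\|_p=\|(\sum_a|f_a|^2)^{1/2}\|_p$. A family of sets $E_a$ is *regular* if $\|(S_{E_a}f_a)\|_p\lesssim\|(f_a)\|_p$, repetitions being allowed. It is an *LP family* if $\|(S_{E_a}f)\|_p\lesssim\|f\|_p$. Both inequalities are required for all $1<p<\infty$.

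**Lemma 1.** *Let $1<p<\infty$. The lift $F(x,y)=\sum_lf_l\,e(lx+k(l)\cdot y)$ satisfies $\|F\|_{L^p(T^{1+d})}\asymp\|f\|_p$. The classes form an LP family, and the boxes are regular. The constants do not depend on $\alpha$.*

Bounded operators on $L^p$ extend to $\ell^2$-valued functions, and translating a spectrum does not change the modulus of a function. This gives the following rules.

**(R1)** Regularity survives translations and Boolean combinations of bounded length. A single set whose projection is bounded on every $L^p$ is regular.

**(R2)** Intersecting each member of an LP family with boundedly many regular sets gives an LP family. In particular, a regular family of sets of positive integers is LP if each set meets boundedly many classes and each class meets boundedly many sets.

**(R3)** The projection on the union of a disjoint LP family is bounded, by duality.

**(R4)** Let $(E_a)$ be LP, let $y_a\in\mathbb Z$, and let $v_{a,i}\ge4v_{a,i+1}>0$. Then the sets $E_a\cap(y_a+[\frac12v_{a,i},\frac32v_{a,i}])$ form an LP family. To see this, apply the $\ell^2$-valued Littlewood–Paley inequality to $(e_{-y_a}S_{E_a}f)$ and use (R2).

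### 2.4 Bricks

A finite set $B\subset\mathbb Z$, viewed in $\Lambda$, is a *$K$-brick* if there are a subgroup $\Gamma\subset\Lambda$ and a bounded symmetric box $R$ such that

$$B\text{ contains exactly one point of each coset of }\Gamma,\qquad B-B\subset R,\qquad \#(\Gamma\cap2R)\le K.$$

Let $\Gamma^\perp\subset T^{1+d}$ be the annihilator of $\Gamma$. The polynomials with spectrum in $B$ have the orthonormal basis

$$U_{B,z}=|B|^{-1/2}\sum_{l\in B}e\big(-(l,k(l))\cdot z\big)\,e_l,\qquad z\in\Gamma^\perp. \tag{4}$$

**Lemma 2.** *For any family of $K$-bricks, with repetitions allowed, any $f_B,h_B$ with spectrum in $B$, and $1<p<\infty$,*
$$\sum_B\sum_z|\langle f_B,U_{B,z}\rangle\langle h_B,U_{B,z}\rangle|\le C_{p,d}\,K\,\|(f_B)\|_p\|(h_B)\|_{p'}.$$

**Lemma 3.** *There are $C,K$, depending only on $d$, with the following property. If $R$ is a compact symmetric box with non-empty interior and $CR\subset\{|l\alpha-k|_\infty<\frac12\}$, then some $K$-brick satisfies $\Lambda\cap R\subset B\subset CR$. These bricks can be chosen to form a regular family.*

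The three lemmas are proved in the appendix.

## 3 Deconvolution via continued fractions

### 3.1 A basis for the box-car

Assume (A1). Put $\alpha=2a$ and $\eta=l\alpha-k(l)$, so that $|g_l|=|\sin\pi\eta|/(\pi\alpha l)$ for $l\ge1$.

**(a) Bands.** Start with $A=1$. Given $A$, let $b/q$ be the last convergent of $\alpha$ with $q\le A$, and take the band $I=[A,A+q\lfloor A/q\rfloor)$. Its right endpoint, which lies in $(3A/2,2A]$, is the next value of $A$.

**(b) Rows.** Give $l\in I$ the row number $\rho(l)=lb-qk(l)$. The error $\delta=q\alpha-b$ satisfies $|\delta|<1/A$, so

$$q\eta=\rho(l)+l\delta,\qquad|l\delta|<2. \tag{5}$$

**(c) Bricks.** Group the rows with $4\le|\rho|\le q/2-3$ by the sign of $\rho$ and by $\lfloor\log_2|\rho|\rfloor$. By (5), at most 17 other rows occur. Cut each of those by the sign of $\eta$ and by $\lfloor\log_2|\eta|\rfloor$.

Every resulting set $B$ consists of $D$ consecutive rows, each holding the same number $U$ of consecutive terms of a progression with step $q$. For the grouped rows, this is because (5) shows that row $\rho$ contains every $l\in I$ with $lb\equiv\rho\pmod q$. For the others $D=1$, and $\eta$ is monotone along the row.

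**(d) Transform.** Choose $b^*$ with $bb^*\equiv1\pmod q$, and define the integer $u(l)=(l-\rho(l)b^*)/q$. The basis functions attached to $B$ are

$$\frac1{\sqrt{UD}}\sum_{l\in B}e\Big(\frac{j\,u(l)}U+\frac{j'\rho(l)}D\Big)e_l,\qquad0\le j<U,\quad0\le j'<D. \tag{6}$$

One two-dimensional FFT per brick computes the coefficients. The bands below frequency $N$ therefore cost $O(N\log N)$ arithmetic operations.

### 3.2 The thresholding method

Given a matched basis, put $\theta_\lambda=\langle f,u_\lambda\rangle$ and $\sigma_\lambda=\sigma(u_\lambda)\asymp1/\kappa_\lambda$. From the Fourier coefficients $y_l$ of the data, form $\hat\theta_\lambda=\sum_l(y_l/g_l)\langle e_l,u_\lambda\rangle$, which has law $N(\theta_\lambda,\sigma_\lambda^2/n)$. For a constant $\zeta>0$, the estimator is

$$\hat f=\sum_{\sigma_\lambda\le n}\hat\theta_\lambda\,\mathbb I\big\{|\hat\theta_\lambda|\ge\zeta\sigma_\lambda\sqrt{(\log n)/n}\big\}\,u_\lambda. \tag{7}$$

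### 3.3 Related approaches

The closest construction we know is the mirror wavelet basis of Kalifa & Mallat (2003). It refines the frequency axis dyadically towards a zero of the transfer function. The near-zeros of the box-car are scattered through every octave, so we refine in the variable $l\alpha\bmod1$ instead. Blocks of $q$ consecutive frequencies already appear in the equidistribution lemma of Johnstone & Raimondo (2004). Redundant substitutes for the vaguelette decomposition are studied by Candès & Donoho (2002) and Ebner et al. (2020); the systems constructed here have no redundancy.

## 4 Existence and asymptotic theory

### 4.1 Which blurs have a matched basis

**Theorem 1.** *Under (A1), the functions (6) yield a matched basis. The constants in (M1) and (M2) do not depend on $a$.*

**Theorem 2.** *Assume (A2).*

*(a) If (S) holds, then $g$ has a matched basis.*

*(b) If (S) fails and $1\le p\le\infty$, $p\ne2$, then no Riesz basis diagonalising $g$ is unconditional in $L^p$, or in any $B^s_{p,r}$. Moreover, the Tikhonov filters $|g_l|^2/(|g_l|^2+t^2)$ are not uniformly bounded on any of these spaces as $t\to0$.*

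*(c) Whether or not (S) holds, no Riesz basis diagonalising $g$ is unconditional in $B^s_{1,r}$ or $B^s_{\infty,r}$.*

**Remarks** 1. For $p=2$ the Fourier basis always serves. The theorem therefore decides the question for every $B^s_{p,r}$, $1\le p\le\infty$.

2. A zero of $P$ is a closed plane polygon with side lengths $|c_j|$. Under (S), these polygons form a single point of $T^d$ or, for the rhombus, three closed straight lines. Otherwise they form a curved set, and the phenomenon of Fefferman (1971) appears in this one-dimensional problem.

3. Part (a) is an existence statement, with constants depending on $g$. We claim a fast algorithm only for the box-car.

### 4.2 Near optimality for every irrational width

**Proposition 1.** *Assume (A2) and (S), as is the case under (A1). Let $1<p<\infty$ and $\zeta^2\ge40p$. Let $\mathcal F$ be a centred ball of $B^s_{\pi,r}$, with $1<\pi<\infty$ and $s>(1/\pi-1/p)_+$. Then the estimator (7) satisfies, for $n\ge2$,*
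$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_p^p\le C(\log n)^{p/2}\,\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|_p^p,$$
*where the infimum is over all estimators and $C$ does not depend on $n$.*

The estimator uses no knowledge of $\mathcal F$. The proof follows the principle of Donoho (1993) that unconditional bases are optimal for estimation. It requires neither the value of the minimax risk nor the Temlyakov property used in [JKPR].

## 5 Proofs

*Outline.* We establish five claims.

**(C1)** The sets of section 3.1 are 45-bricks and form an LP family.

**(C2)** In settings I and II, the positive frequencies have an orthonormal basis satisfying (M2), on each of whose spectra the profile varies by a bounded amount.

**(C3)** A diagonalising unconditional basis produces uniformly bounded multipliers concentrated on the zero set of $P$.

**(C4)** If (S) fails, that zero set is curved.

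**(C5)** In a matched basis, one functional bounds both the risk of (7) and the minimax risk.

### 5.1 (C1) and Theorem 1

Use setting I with the single function $N_1=|\eta|$. The pair $(u,\rho)$ is a system of integer coordinates on $\Lambda$. Hence $B$ contains one point of each coset of $\Gamma=\{u\in U\mathbb Z,\ \rho\in D\mathbb Z\}$.

Since $Uq|\delta|<1$, (5) gives $B-B\subset R=\{|l|\le Uq,\ |l\alpha-k|\le D/q\}$. On $2R$ we have $|\rho|\le4D$, which allows nine rows of $\Gamma$. Within a row, the values of $l$ are $Uq$ apart, which allows five points. So $B$ is a 45-brick, and (6) is the basis (4).

On a band, $l\delta$ varies by less than one. An interval condition on the integer $\rho$ is thus an interval condition on $\eta$, and every brick is a box. On a brick, $l$ varies by a factor at most 2, and $|\eta|$ by a factor at most 5. This gives (M1).

A class meets at most three bands and, by (5), boundedly many bricks in each. By (R2) the bricks form an LP family. Lemma 2, with $f_B=S_Bf$ and $h_B=S_Bh$, now gives (M2). No constant depends on $a$. □

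### 5.2 (C2) and Theorem 2(a)

Here we do not tile the frequencies by bricks. We place infinitely many disjoint copies of each brick, and absorb the uncovered frequencies by shifting along the copies. This adapts the decomposition method of Pełczyński (1960). The placement uses lacunary sets of finite order, as in Sjögren & Sjölin (1981).

*Step 1: neighbourhoods.* For $l\ge1$ and $0<\epsilon\le1/4$, define the symmetric box
$$V_\epsilon(l)=\{v\in\mathbb Z:\ \nu_i(v)\le\epsilon N_i(l),\ 0\le i\le m\}.$$
Subdividing the ranges of the forms cuts each class into at most $C(\epsilon)$ *pieces* $X$, such that $X-X\subset V_\epsilon(l)$ for all $l\in X$. The pieces form a regular LP family.

Choose a maximal set of *anchors* $y\ge1$ for which the sets $O_y=y+V_{1/4}(y)$ are disjoint. By maximality and subadditivity, each $l\geq1$ can be assigned an anchor with
$$\tfrac12\le N_i(y)/N_i(l)\le2,\qquad0\le i\le m.$$
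A piece contains at most one anchor. Hence $(O_y)$ is an LP family by (R1) and (R2).

*Step 2: chains.* There are $c_*\in(0,1)$ and $K_0$ such that each $x\in T^d$ admits an integer $k\equiv1\pmod4$, $5\le k\le K_0$, with

$$\min\{2N_i(x),c_*\}\le N_i(kx)\le K_0N_i(x),\qquad1\le i\le m. \tag{8}$$

The upper bound follows from subadditivity, since $kz_i=z_i$. For the lower bound, fix $x^0$. By recurrence, choose $k\equiv1\pmod 4$, $k\geq5$, with $kx^0$ so close to $x^0$ that $N_i(kx^0)>0$ whenever $N_i(x^0)>0$. For these $i$, $N_i(kx)$ is bounded below near $x^0$. For the other $i$, $N_i(kx)\ge\sqrt k\,N_i(x)$ near $x^0$. Compactness of $T^d$ gives (8).

Put $J=m+3$ and $w=1/(4J+4)$. Fix $\epsilon$ small, and a point $l_X$ in each piece $X$. Lemma 3 supplies a regular family of bricks with
$$X-l_X\subset B_X\subset V_{wc_*/2}(l_X).$$
Starting from $l_0=l_X$, apply (8) repeatedly to get a chain $l_{\tau+1}=k_\tau l_\tau$. Its profile moves by a bounded amount at each step, and

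$$N_i(l_\tau)\ge\min\{2^{\tau-\tau'}N_i(l_{\tau'}),c_*\},\qquad\tau'\le\tau,\quad i\ge1. \tag{9}$$

Attach the pair $(X,\tau)$ to the anchor $y$ of $l_\tau$. By (9), $B_X\subset V_w(y)$. The profile of $l_X$ is within $O(1+\tau)$ of that of $y$. So for $\tau\geq1$, at most $C\tau^{m+2}$ pairs $(X',\tau')$ with $\tau'\le\tau$ are attached to any one anchor.

*Step 3: placing the copies.* For each anchor $y$, let $v_1$ be the largest positive element of $V_w(y)$. Let $v_{a+1}$ be the largest positive element not exceeding $v_a/4$, for as long as one exists. We claim that there is $c'>0$ such that, if $(X,\tau)$ is attached to $y$ and $\tau$ exceeds a fixed constant,

$$v_a\text{ exists and }v_a\ge l_X\qquad\text{for }a\le c'\tau. \tag{10}$$

By Dirichlet's theorem there is $n_0$ such that each $l_{\tau'}$ has a multiple $n'l_{\tau'}$, with $4\mid n'$ and $4\le n'\le n_0$, satisfying $\nu_i(n'l_{\tau'})\le wc_*/2$ for $i\ge1$. Since $n'z_i=0$, we also have $\nu_i(n'l_{\tau'})\le n_0N_i(l_{\tau'})$. By (9), this multiple belongs to $V_w(y)$ once $2^{\tau-\tau'}\ge2n_0/w$.

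The $l_{\tau'}$ grow at least like $5^{\tau'}$. These multiples therefore contain a sequence of at least $c'\tau$ terms, all at least $l_X$, with successive ratios at least 4. The greedy sequence $(v_a)$ dominates it when both are listed in decreasing order. This proves (10).

As $J>m+2$, there is $\tau_0$ such that (10) holds and $\binom{\lfloor c'\tau\rfloor}J>C\tau^{m+2}$ for all $\tau\ge\tau_0$. At each anchor, treat the pairs with $\tau\ge\tau_0$ in order of increasing $\tau$. Give each pair a set of indices $a_1<\dots<a_J\le c'\tau$ not yet used there, and put
$$\gamma_{X,\tau}=y+v_{a_1}+\dots+v_{a_J},\qquad E_{X,\tau}=\gamma_{X,\tau}+B_X.$$
The choice of $w$ gives $E_{X,\tau}\subset O_y$. Elements of $B_X$ have modulus at most $l_X/4\le v_{a_J}/4$. Thus, for each $i\le J$,
$$E_{X,\tau}\subset y+v_{a_1}+\dots+v_{a_{i-1}}+[\tfrac12v_{a_i},\tfrac32v_{a_i}].$$
Applying (R4) $J$ times to $(O_y)$ produces a disjoint LP family in which each $E_{X,\tau}$ lies in a member of its own. By (R2), the $E_{X,\tau}$ form a disjoint LP family.

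*Step 4: absorbing the rest.* Let $Z$ be the set of positive integers outside all the $E_{X,\tau}$. By (R3), $S_Z$ is bounded. Hence the sets $X\cap Z$ form an LP family, and the sets $D_X=(X\cap Z)-l_X\subset B_X$ are regular.

Put $\gamma_{X,\tau_0-1}=l_X$. For $\tau\ge\tau_0$, define on $B_X$
$$\iota_{X,\tau}(v)=\begin{cases}v+\gamma_{X,\tau-1},&v\in D_X,\\ v+\gamma_{X,\tau},&v\notin D_X.\end{cases}$$
These maps are injective, and their images partition the positive integers. Carry the basis (4) of $B_X$ to each image by relabelling frequencies. This gives an orthonormal basis of the positive frequencies. Each spectrum lies in $X\cup E_{X,\tau_0}$ or in $E_{X,\tau-1}\cup E_{X,\tau}$, where the profile varies by a bounded amount.

The polynomial $f_{X,\tau}=\sum_{v\in B_X}f_{\iota_{X,\tau}(v)}e_v$ satisfies
$$|f_{X,\tau}|\le|S_{D_X+\gamma_{X,\tau-1}}f|+|S_{(B_X\setminus D_X)+\gamma_{X,\tau}}f|.$$
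By (R2), $\|(f_{X,\tau})\|_p\lesssim\|f\|_p$ for every $1<p<\infty$. Lemma 2 gives (M2), and (C2) is proved.

*Proof of Theorem 2(a).* It remains to check that the profile determines $|g_l|$ up to a constant factor.

Suppose one jump has the opposite sign to all the others, and label it $c_0$. Then $P=\sum_{j\ge1}c_j(e(x_j)-1)$, with the $c_j$ of one sign. With $c=(c_1,\dots,c_d)$,
$$|\mathrm{Re}\,P|\asymp|\eta|^2,\qquad\mathrm{Im}\,P=2\pi c\cdot\eta+O(|\eta|^3).$$
So $|P|\asymp N_1^2$ in setting II, and (3) applies.

In the remaining case, relabel and scale so that the jumps are $1,1,-1,-1$. The three numbers
$$\beta_1=\tfrac14(t_0-t_1+t_2-t_3),\quad\beta_2=\tfrac14(t_0-t_1-t_2+t_3),\quad\beta_3=\tfrac14(t_0+t_1-t_2-t_3)$$
are irrational. With $\mathsf s_j=\sin2\pi l\beta_j$ and $\mathsf c_j=\cos2\pi l\beta_j$, the sum-to-product formulae give
$$(2\pi l|g_l|)^2=16\,(\mathsf s_1^2\mathsf s_2^2\mathsf c_3^2+\mathsf c_1^2\mathsf c_2^2\mathsf s_3^2).$$
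Use setting I with $\beta$ in place of $\alpha$, taking the distances of each coordinate to $0,\frac14,\frac12,\frac34$. The profile determines every $|\mathsf s_j|$ and $|\mathsf c_j|$ up to a constant factor. □

### 5.3 (C3), (C4) and Theorem 2(b), (c)

*Proof of (C3).* Suppose a basis satisfying (2) is unconditional in $L^p$ or in $B^s_{p,r}$. Let $Q_t$ be the coordinate projection on $\{\kappa_\lambda\le t\}$, and put $m_t(l)=\langle Q_te_l,e_l\rangle$. By (2), $\|g\star Q_te_l\|_2\lesssim t$ and $\|e_l-Q_te_l\|_2\lesssim|g_l|/t$. Therefore

$$|g_l|\,|m_t(l)|\le Ct,\qquad t\,|1-m_t(l)|\le C|g_l|. \tag{11}$$

The multiplier $m_t$ is the average of the conjugates of $Q_t$ by translations. So the $m_t$ are uniformly bounded on the space in question. The functions $m_t=t^2/(|g_l|^2+t^2)$ also satisfy (11), and what follows applies to them if the Tikhonov filters are uniformly bounded.

Fix $\delta>0$. Take a smooth $\chi$, supported in $(\frac12,2)$, with $0\le\chi\le1$ and $\chi=1$ near 1. Put $m^N(l)=\chi(l/N)\,m_{\delta/(2\pi N)}(l)$. On frequencies in $[N/2,2N]$ the Besov norm is comparable to $N^s\|\cdot\|_p$. In either case, then, the $m^N$ have $L^p$ multiplier norm at most some $K$ independent of $\delta$ and of large $N$.

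Let $\varphi=N^{1/4}e_N\mathbb I_{[0,N^{-1/2}]}$, so that $\|\varphi\|_p\|\varphi\|_{p'}=\|\varphi\|_2^2=1$. Under the probability weights $|\varphi_l|^2$, we have $l/N\to1$ in probability. By (A2), any finitely many translates $\varphi(\cdot+k\cdot\alpha)$, $k\in\mathbb Z^d$, have disjoint supports for large $N$. Taking Fourier coefficients shows that the law of $l\alpha$ under these weights tends to Haar measure on $T^d$.

Along a subsequence, the measures giving mass $m^N(l)|\varphi_l|^2$ to $l\alpha$ therefore converge weakly to $\mu_\delta(x)\,dx$, with $|\mu_\delta|\le K$. By (3) and (11),

$$|P|\,|\mu_\delta|\le C\delta,\qquad\delta\,|1-\mu_\delta|\le C|P|\qquad\text{a.e.} \tag{12}$$

For trigonometric polynomials $A=\sum A_ke(k\cdot x)$ and $B=\sum B_ke(k\cdot x)$, test $m^N$ on the functions $\sum A_k\varphi(\cdot+k\cdot\alpha)$ and $\sum B_k\varphi(\cdot+k\cdot\alpha)$. In the limit,
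$$\Big|\int\mu_\delta A\bar B\Big|\le K\|(A_k)\|_{\ell^p}\|(B_k)\|_{\ell^{p'}}.$$
So $\mu_\delta$ is a multiplier of $\ell^p(\mathbb Z^d)$ with norm at most $K$. □

*Proof of Theorem 2(c).* Use one subsequence for all $\delta=2^{-j}$. Unconditionality bounds all finite sums $\sum_j\pm(\mu_{2^{-j}}-\mu_{2^{-j-1}})$ in the same way. For $p=1$ or $\infty$, the multiplier norm is the $\ell^1$ norm of the Fourier coefficients. A series in $\ell^1$ whose signed sums are bounded converges in norm (Bessaga & Pełczyński 1958). Thus $\mu_{2^{-j}}$ converges uniformly to a continuous function. By (12), the limit equals 1 at $x=0$ and vanishes on the dense set $\{P\ne0\}$, which is impossible. □

*Proof of (C4).* We find $x^0\in T^d$, $v,w\in\mathbb R^d$ and $A\ne0$ such that, locally uniformly in $\xi\in\mathbb R^2$,

$$P(x^0+\epsilon\xi_1v+\epsilon^2\xi_2w)=\epsilon^2A(\xi_2-\xi_1^2)+O(\epsilon^3). \tag{13}$$

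As (S) fails, there are at least two jumps of each sign. Both groups have the same total length. Lay each group out as a chain of segments in $\mathbb C$, and bend it at one vertex so that the two chains have opposite real sums, slightly shorter than that length. This gives $a_0,\dots,a_d\in\mathbb C$ with $|a_j|=|c_j|$ and $\sum a_j=0$, spanning $\mathbb C$ over $\mathbb R$.

If $d=3$ and the $a_j$ cancel in pairs, reflect the second chain in the real axis. The edges become $a_0,a_1,-\bar a_0,-\bar a_1$, where $a_0$ is not real and $a_0+a_1\neq0$. Also $|a_0|\ne|a_1|$, since (S) fails. They no longer cancel in pairs.

The space $L=\{v\in\mathbb R^{d+1}:\sum a_jv_j=0\}$ has dimension $d-1$ and contains the constants. Suppose $\sum a_jv_j^2=0$ throughout $L$. Then $L$ is closed under squares, hence is an algebra. It thus consists of the vectors constant on the blocks of a partition into $d-1$ blocks. The $a_j$ sum to zero on each block, so each block has at least two elements. Since $d\ge3$, this forces $d=3$ with cancelling pairs, which we have excluded.

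So some $v\in L$ has $A=2\pi^2\sum a_jv_j^2\ne0$. Choose a real $w$ with $2\pi i\sum a_jw_j=A$. Subtracting constants gives $v_0=w_0=0$. After a rotation, $a_j=c_je(x_j^0)$ with $x_0^0=0$, and Taylor's formula gives (13). □

We also need the following lemma, proved in section 6.3.

**Lemma 4.** *If $\mu$ is bounded, continuous and not constant on $\mathbb R$, then $\mu(\xi_2-\xi_1^2)$ is not a multiplier of $L^p(\mathbb R^2)$ for any $2<p<\infty$.*

*Proof of Theorem 2(b).* Suppose the assertion fails, and take $\mu_\delta$ from (C3). By duality and interpolation we may assume $2<p<\infty$.

Put $\delta=|A|\epsilon^2$, and convolve $\mu_\delta$ with a smooth probability density of radius $\delta^2$. This preserves the multiplier bound and adds $O(\delta^2)$ to the right sides of (12). Compose the result with $\xi\mapsto x^0+\epsilon\xi_1v+\epsilon^2\xi_2w$. By fact (H) of section 6.1, we obtain multipliers of $L^p(\mathbb R^2)$ with norm at most $K$. By (12) and (13), a weak-star limit $M$ as $\epsilon\to0$ satisfies
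$$|\xi_2-\xi_1^2|\,|M(\xi)|\le C,\qquad|1-M(\xi)|\le C|\xi_2-\xi_1^2|.$$

The affine maps $\xi\mapsto(\xi_1+b,\ \xi_2+2b\xi_1+b^2)$ preserve both $\xi_2-\xi_1^2$ and multiplier norms. Average over $b\in[0,H]$ and take a weak-star limit as $H\to\infty$. We get a multiplier $\mu(\xi_2-\xi_1^2)$ obeying the same two bounds, so $\mu$ is not constant. A slight smoothing in $\xi_2$ makes $\mu$ continuous and keeps it non-constant. This contradicts Lemma 4. □

### 5.4 (C5) and Proposition 1

Put $a_\lambda=\min(|\theta_\lambda|,\sigma_\lambda n^{-1/2})$ and $\mathcal I_n(f)=\|\sum a_\lambda u_\lambda\|_p$.

*Upper bound.* Since $|g_l|\lesssim1/(1+|l|)$, the spectrum of $u_\lambda$ lies in $1+|l|\le C\sigma_\lambda$. Hence $\|u_\lambda\|_\infty\lesssim\sigma_\lambda^{1/2}$, and $O(n)$ indices have $\sigma_\lambda\le n$. For the other indices, $|\theta_\lambda|\lesssim\|f\|_1\sigma_\lambda n^{-1/2}$, so $|\theta_\lambda|\lesssim a_\lambda$ uniformly on $\mathcal F$.

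For $\sigma_\lambda\le n$, let $T_\lambda$ be the threshold in (7), and let $\Delta_\lambda=|\hat\theta_\lambda-\theta_\lambda|$. The error in this coefficient is at most
$$\min(|\theta_\lambda|,\tfrac32T_\lambda)+3\Delta_\lambda\mathbb I\{\Delta_\lambda>T_\lambda/2\}.$$
The event in the second term has probability at most $n^{-\zeta^2/8}$. Use unconditionality for the first terms, and the Minkowski and Cauchy–Schwarz inequalities for the second. This gives
$$\big(\mathbb E\|\hat f-f\|_p^p\big)^{1/p}\lesssim\sqrt{\log n}\;\mathcal I_n(f)+n^{2-\zeta^2/(16p)}.$$
The last term is at most $n^{-1/2}$. Constant functions show that $n^{-1/2}\lesssim\sup_{\mathcal F}\mathcal I_n$.

*Lower bound.* Fix $f\in\mathcal F$ and a finite set of indices, over which all sums are taken. By unconditionality in $B^s_{\pi,r}$, there is a constant $b>0$ such that all the functions $f_\omega=b\sum\omega_\lambda a_\lambda u_\lambda$, $\omega_\lambda=\pm1$, belong to $\mathcal F$. Changing one sign gives Kullback divergence $2nb^2a_\lambda^2\|g\star u_\lambda\|_2^2\le C$.

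Under uniformly random signs, the two-point testing bound therefore gives $\mathbb E|\langle\tilde f-f_\omega,u_\lambda\rangle|\gtrsim a_\lambda$ for every estimator $\tilde f$. By unconditionality in $L^p$ and Jensen's inequality,
$$\mathbb E\|\tilde f-f_\omega\|_p\gtrsim\Big\|\sum\mathbb E|\langle\tilde f-f_\omega,u_\lambda\rangle|\,u_\lambda\Big\|_p\gtrsim\Big\|\sum a_\lambda u_\lambda\Big\|_p.$$
Letting the finite set increase shows that the minimax risk is at least a constant times $\sup_{\mathcal F}\mathcal I_n^p$. □

## 6 Appendix

### 6.1 Transfer of multipliers

We use three classical facts, for $1<p<\infty$; see Stein (1970, Chapter IV) and Edwards & Gaudry (1977).

**(H)** *De Leeuw's homomorphism theorem.* Composing a continuous $L^p$ multiplier with a continuous affine map between locally compact abelian frequency groups does not increase its multiplier norm.

**(L)** *Littlewood–Paley–Marcinkiewicz.* A function on $\mathbb R^k$ bounded by 1 and constant on dyadic rectangles has multiplier norm at most $C_{p,k}$.

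**(V)** *Stechkin.* A function of bounded variation on $T$ is a multiplier of $\ell^p(\mathbb Z)$, with norm controlled by its supremum and variation.

By smoothing, (H) also applies on a finite spectrum when the multiplier is merely continuous at the image points.

*Proof of Lemma 1.* For $y\in[0,1]^d$,
$$e(k(l)\cdot y)=e(l\alpha\cdot y)\prod_je(-y_j\eta_j(l\alpha)).$$
The first factor is a translation. By (V) and (H), the other factors and their inverses are uniformly bounded multipliers of $L^p(T)$; irrationality keeps $l\alpha_j$ off the discontinuity. Integrating in $y$ proves the first assertion.

By (L) and (H), a bounded function on $\Lambda$ is a multiplier if it depends only on the signs of finitely many real affine functions $\psi$ and on the $\lfloor\log_2|\psi|\rfloor$. To avoid boundaries on a finite spectrum, replace $\psi$ by $(1+\epsilon)\psi+\epsilon^2$ with a suitable small $\epsilon>0$. Every choice of signs on the classes is such a function, for the forms and their shifts by multiples of $\frac14$ in $[-1,1]$. Khintchine's inequality gives the second assertion.

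In particular, the projection on $\{\pm\phi\ge0\}$ is bounded for each form $\phi$. On a finite spectrum, any half-space defined by $\phi$ agrees with a lattice translate of one of these two. The third assertion follows by modulation and intersection. □

### 6.2 Sampling on bricks

*Proof of Lemma 2.* Write the forms as $\phi_i(\xi)=\xi\cdot\omega_i$, and the box of $B$ as $R=\{|\phi_i|\le h_i\}$. Choose a Schwartz function $\chi$ with $\hat\chi=1$ on $[-1,1]$. Choose $w\ge|\chi|$ with $w(t)\lesssim(1+t^2)^{-1}$ and $\hat w$ supported in $[-1,1]$. A multiple of the Fejér kernel convolved with $(1+t^2)^{-1}$ will do. Let $W_B$ be the product over $i$ of the positive operators
$$G\mapsto\int h_iw(h_it)\,G(\cdot-t\omega_i)\,dt$$
on $T^{1+d}$.

The lifts $F_B,H_B$ of $f_B,h_B$ are reproduced by modulated versions of the kernels $h_i\chi(h_it)$. Hence $|F_B|\le W_B|F_B|$, and likewise for $H_B$. The function $\Phi=(W_B|F_B|)(W_B|H_B|)$ is non-negative and has spectrum in $2R$. Therefore
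$$\sum_z|\langle f_B,U_{B,z}\rangle\langle h_B,U_{B,z}\rangle|\le\frac1{|B|}\sum_{z\in\Gamma^\perp}\Phi(z)=\sum_{\gamma\in\Gamma}\hat\Phi(\gamma)\le K\int\Phi.$$

Sum over $B$, and apply the Cauchy–Schwarz and Hölder inequalities. Each factor of $W_B$ is dominated by the maximal function along the fixed direction $\omega_i$. The Fefferman–Stein (1971) inequality, transferred to these flows as in Calderón (1968), gives $\|(W_B|F_B|)\|_p\lesssim\|(F_B)\|_p$. The $\ell^2$-valued form of Lemma 1 finishes the proof. □

*Proof of Lemma 3.* Let $E$ be the real span of $\Lambda\cap2R$, and write $\Lambda=(\Lambda\cap E)\oplus\Lambda_1$. Let $b_i\in\Lambda\cap E$ realise the successive minima $\lambda_i\le2$ of $R\cap E$, and put $b_i'=\lfloor2/\lambda_i\rfloor b_i\in2R$.

By Minkowski's second theorem, $|\det(b_i')|\gtrsim\mathrm{vol}(R\cap E)$. By Cramer's rule, points of $2R\cap E$ have coordinates of modulus less than some integer $M=M(d)$ in the basis $(b_i')$. Let $\Gamma$ be generated by $\Lambda_1$ and the $Mb_i'$. Then $\Gamma\cap2R=\{0\}$, and every coset meets $CR$, with $C=2(d+1)M$.

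The points of $\Lambda\cap R$ lie in distinct cosets. Form $B$ by adding, from each remaining coset, its lexicographically first point in $CR$. By packing, $\#(\Gamma\cap4CR)\le K(d)$, so $B$ is a $K$-brick with box $2CR$. It is a Boolean combination of the boundedly many boxes $R+\gamma$ and $CR+\gamma$, $\gamma\in\Gamma\cap2CR$. Rule (R1) gives regularity. □

### 6.3 Multipliers constant on parabolas

Lemma 4 is essentially due to Kenig & Tomas (1980); see also Ruiz (1983). We give a proof in the form needed. The argument is Fefferman's, with strips like those of Keich (1999).

*Proof of Lemma 4.* Suppose the multiplier is bounded. Its translates $\mu(\xi_2-2b_i\xi_1-\xi_1^2)$ satisfy an $\ell^2$-valued inequality. Replace $\xi_1$ by $\epsilon\xi_1$, take $b_i=-\beta_i/(2\epsilon)$ and let $\epsilon\to0$. For any finitely many slopes $\beta_i$, the operators $T_i$ with symbols $\mu(\xi_2+\beta_i\xi_1)$ then satisfy

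$$\Big|\sum_i\langle T_iF_i,G_i\rangle\Big|\le K\|(F_i)\|_p\|(G_i)\|_{p'}. \tag{14}$$

Since $\mu$ is bounded and not constant, its kernel is not supported at the origin. So $\langle\mu(D)\psi_1,\psi_2\rangle\ne0$ for some test functions supported in short, well separated intervals. After an affine change of variable, these lie in $[2,\infty)$ and $[0,1]$ respectively.

For $\omega\in\{0,1\}^N$, consider the strip
$$\Sigma_\omega=\Big\{(x,y):\ 0\le x-\sum_{k=1}^N\omega_k2^{-k}(y-k/N)<2^{-N}\Big\}.$$
Comparing at the first digit where two words differ shows that the strips are disjoint for $y\ge2$. For $(j-1)/N\le y\le j/N$, the terms with $k\ge j$ range over an interval of length at most $4\cdot2^{-j}/N$. The cross-section of the union thus has measure at most $2/N+2^{j-1-N}$. Over $0\le y\le1$, the union has area at most $3/N$.

Apply (14) with $\beta_\omega=\sum\omega_k2^{-k}$, $F_\omega=\mathbb I_{\Sigma_\omega}\psi_1(y)$ and $G_\omega=\mathbb I_{\Sigma_\omega}\psi_2(y)$. Each $T_\omega$ acts along its own strip, as $\mu(D)$ in the variable $y$. By Hölder's inequality,
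$$|\langle\mu(D)\psi_1,\psi_2\rangle|\le K\|\psi_1\|_p\|\psi_2\|_2\,(3/N)^{1/p'-1/2}.$$
The right side tends to zero, a contradiction. □

## References

Bessaga, C. & Pełczyński, A. (1958), 'On bases and unconditional convergence of series in Banach spaces', *Studia Math.* **17**, 151–164.

Calderón, A. P. (1968), 'Ergodic theory and translation-invariant operators', *Proc. Nat. Acad. Sci. USA* **59**, 349–353.

Candès, E. J. & Donoho, D. L. (2002), 'Recovering edges in ill-posed inverse problems: optimality of curvelet frames', *Ann. Statist.* **30**, 784–842.

Donoho, D. L. (1993), 'Unconditional bases are optimal bases for data compression and for statistical estimation', *Appl. Comput. Harmon. Anal.* **1**, 100–115.

Donoho, D. L. (1995), 'Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition', *Appl. Comput. Harmon. Anal.* **2**, 101–126.

Ebner, A., Frikel, J., Lorenz, D., Schwab, J. & Haltmeier, M. (2020), 'Regularization of inverse problems by filtered diagonal frame decomposition', arXiv:2008.06219.

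Edwards, R. E. & Gaudry, G. I. (1977), *Littlewood–Paley and Multiplier Theory*, Springer.

Fefferman, C. (1971), 'The multiplier problem for the ball', *Ann. of Math.* **94**, 330–336.

Fefferman, C. & Stein, E. M. (1971), 'Some maximal inequalities', *Amer. J. Math.* **93**, 107–115.

Johnstone, I. M., Kerkyacharian, G., Picard, D. & Raimondo, M. (2003), 'Wavelet deconvolution in a periodic setting', manuscript; published in *J. Roy. Statist. Soc. B* **66** (2004), 547–573.

Johnstone, I. M. & Raimondo, M. (2004), 'Periodic boxcar deconvolution and Diophantine approximation', *Ann. Statist.* **32**, 1781–1804.

Kalifa, J. & Mallat, S. (2003), 'Thresholding estimators for linear inverse problems and deconvolutions', *Ann. Statist.* **31**, 58–109.

Keich, U. (1999), 'On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$', *Bull. London Math. Soc.* **31**, 213–221.

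Kenig, C. E. & Tomas, P. A. (1980), '$L^p$ behavior of certain second order partial differential operators', *Trans. Amer. Math. Soc.* **262**, 521–531.

Kerkyacharian, G., Picard, D. & Raimondo, M. (2007), 'Adaptive boxcar deconvolution on full Lebesgue measure sets', *Statistica Sinica* **17**, 317–340.

Meyer, Y. (1972), *Algebraic Numbers and Harmonic Analysis*, North-Holland.

Pełczyński, A. (1960), 'Projections in certain Banach spaces', *Studia Math.* **19**, 209–228.

Ruiz, A. (1983), '$L^p$-boundedness of a certain class of multipliers associated with curves on the plane. I', *Proc. Amer. Math. Soc.* **87**, 271–276.

Sjögren, P. & Sjölin, P. (1981), 'Littlewood–Paley decompositions and Fourier multipliers with singularities on certain sets', *Ann. Inst. Fourier* **31**, 157–175.

Stein, E. M. (1970), *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press.
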